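\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\roo}{\rho^{M}_{X,t}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Logarithmic Sobolev and HWI inequalities\\ for stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask when the relative entropy to a non-degenerate $\alpha$-stable law on $\re^d$ is
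bounded by a constant times the second moment of the standardized MMSE score. For
$\alpha<2$, we prove that this logarithmic Sobolev inequality holds if and only if
$\alpha\ge1$ and no one-dimensional projection of the law is totally skewed. It then follows
from a stable version of the HWI inequality, and translations determine its best constant up
to a universal factor. For the isotropic and symmetric product laws with $\alpha\ge1$, one
constant serves in every dimension. For the Cauchy law on the line we find the sharp
constant, using an exact formula for the relative entropy of Cauchy-smoothed variables in
terms of their score.
\end{abstract}

\section{Introduction and notation}

\subsection{Gaussian inequalities}
For random vectors in $\re^d$, we write $D(X\|Z)$ for the relative entropy of their laws,
$\|X\|=(\ep|X|^2)^{1/2}$, and $W_2(X,Z)$ for the minimum of $\|X-Z\|$ over all couplings. This
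minimum can be finite even if neither vector has a second moment. Our Fourier transform is
$\wh u(\xi)=\int e^{i\xi\cdot x}u(x)\,dx$.

Information--theoretic proofs of the Central Limit Theorem, such as those of Brown
\cite{brown} and Barron \cite{barron}, rely on two properties of the standardized Fisher
information: it is subadditive on convolution, and it controls relative entropy. The second
property is quantified by the logarithmic Sobolev inequality of Stam \cite{stam} and Gross
\cite{gross}, and by the stronger HWI inequality of Otto and Villani \cite{ov}.

\begin{theorem}[HWI and logarithmic Sobolev inequalities]\label{thm:gauss}
Let $Z$ be standard Gaussian on $\re^d$, let $X$ have a smooth density $f$ and finite second
moment, and put $J(X)=\ep|X+\nabla\log f(X)|^2$. Then
\[
D(X\|Z)\le W_2(X,Z)\sqrt{J(X)}-\tfrac12W_2(X,Z)^2\le\tfrac12J(X).
\]
\end{theorem}

\subsection{The MMSE score}
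Johnson \cite{johnson} proposed to carry this method over to stable laws. Let $Z$ be real with
characteristic function $e^{-|\xi|^\alpha}$ and density $g$, and let $g_t$ be the density of
$t^{1/\alpha}Z$. For $X$ independent of $Z$, he considered
$X_t=(1-t)^{1/\alpha}X+t^{1/\alpha}Z$, with density $h_t$, and introduced the MMSE score
\begin{equation}\label{eq:mmse}
\roo(x)=-\frac{\ep\left[(x-Y)\,g_t(x-Y)\right]}{t\,h_t(x)},\qquad Y=(1-t)^{1/\alpha}X.
\end{equation}
The standardized score $\roo(x)+x$ vanishes if $X$ has the law of $Z$. Under regularity
assumptions, he obtained the de Bruijn identity
\begin{equation}\label{eq:debruijn}
\frac{d}{dt}D(X_t\|Z)=-\frac{1}{\alpha(1-t)}\int h_t(x)\left(\roo(x)+x\right)
\frac{\partial}{\partial x}\log\frac{h_t(x)}{g(x)}\,dx .
\end{equation}
His open problems ask for a projection identity and subadditivity for this score, for a
representation of $D$ in terms of it, for a resulting proof of entropic convergence, and for
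extensions to non-symmetric laws.

The obstacle is that (\ref{eq:debruijn}) pairs two different scores. Applying Cauchy--Schwarz
brings in the classical Fisher information, which involves a whole derivative, whereas the
MMSE score involves a derivative of order only $\alpha-1$.

\subsection{Later work}
For $1<\alpha<2$, Toscani \cite{tos1} studied the same score in the form of a fractional
derivative, and proved the projection identity and subadditivity. We write $J$ for the second
moment of the standardized score. In \cite{tos2} he bounded $D$ by $\sqrt J$ times a factor
depending on the classical Fisher information of $X$, and deduced an entropic rate
$n^{-(2-\alpha)/(2\alpha)}$ for normalized sums. Chen, Chen, Wang and Xu \cite{ccwx} extended
the score to multivariate and non-symmetric laws, and improved the exponent to
$\frac{2-\alpha}{\alpha}\cdot\frac{\alpha+1}{\alpha+2}$. They assume that the spectral measure
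has a density bounded above and below, together with conditions on the tails and smoothness
of the summands. Their proof also passes through the classical Fisher information. Entropic
convergence without a rate had been proved by Fourier methods by Bobkov, Chistyakov and
G\"otze \cite{bcg}.

Other inequalities for stable laws go under the name logarithmic Sobolev. Those of Wu \cite{wu}
and of Gentil and Imbert \cite{gi} bound $D$ by the dissipation in (\ref{eq:debruijn}) itself.
The weighted inequalities for Cauchy measures \cite{bl} use the ordinary gradient. None of
these results bounds $D$ by $J$ alone, as Theorem \ref{thm:gauss} does. Theorems
\ref{thm:hwi}, \ref{thm:iff} and \ref{thm:cauchy} below supply such a bound and determine
exactly when it is true.

\section{Summary of results in the stable case}
Let $Z$ be a non-degenerate $\alpha$-stable vector in $\re^d$. The constant that governs our
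results is the quadratic cost of translating it:
\begin{equation}\label{eq:kappa}
\kappa=\sup_{a\ne0}\frac{2D(Z+a\|Z)}{|a|^2}.
\end{equation}

\begin{enumerate}
\item {\bf [Score properties, Section \ref{sec:score}]} We define the standardized score for
all $\alpha$ and $d$, without assuming that $X$ has a density. The interpolation between $X$
and $Z$ has speed at most $\sqrt{J(X)}$ in the metric $W_2$ (Lemma \ref{lem:speed}).

\item {\bf [Translations, Section \ref{sec:kappa}]} The constant $\kappa$ is finite exactly
when $Z$ is non-extremal (Definition \ref{def:stable}). It is at most $1$ for the isotropic
and product laws of Example \ref{ex:laws} with $\alpha\ge1$, in every dimension.

\item {\bf [HWI and logarithmic Sobolev inequalities, Section \ref{sec:main}]} If $Z$ is
non-extremal, $1\le\alpha\le2$ and $J(X)<\infty$, then (Theorem \ref{thm:hwi})
\[
D(X\|Z)\le64\,\kappa\,W_2(X,Z)^{2-2/\alpha}J(X)^{1/\alpha}\le64\,\kappa\,J(X).
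\]
No constant below $\kappa/2$ is possible. If $\alpha<1$ or $Z$ is extremal, no inequality
$D\le CJ$ holds (Theorem \ref{thm:iff}).

\item {\bf [The Cauchy law, Section \ref{sec:cauchy}]} For the standard Cauchy law on $\re$,
$D(X_t\|Z)$ equals the expectation of an explicit function of $X_t$ and its score, with no
integral over time. Hence $D\le\frac12J$, and $\frac12$ is sharp (Theorem \ref{thm:cauchy}).

\item {\bf [Applications, Section \ref{sec:appl}]} For strictly stable non-extremal $Z$ with
$1\le\alpha<2$, normalized sums of centred independent copies of $X$ satisfy
$D\le64\kappa\,n^{-(2-\alpha)/\alpha}J(X)$. For $\alpha\ge1$ we also bound the entropy of
stationary laws of infinite stable Ornstein--Uhlenbeck systems with a square integrable
extra drift.
\end{enumerate}

The proof does not use (\ref{eq:debruijn}). We realize the law of $X$ as the invariant law of
a stable autoregression that receives a small kick at each step, and we absorb the kicks into
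the noise. Paying for a drift with entropy is familiar for Brownian motion, where it rests on
Girsanov's theorem; see Lehec \cite{lehec}, who follows F\"ollmer, and Arnaudon, Thalmaier and
Wang \cite{atw}. Altschuler and Chewi \cite{ac} give a discrete-time version based on the
chain rule. A pure jump process cannot absorb a drift step by step at bounded cost, so we
translate whole blocks of noise, of geometrically increasing size. To reach $\alpha=1$ we also
split the kicks into martingale differences and apply Hardy's inequality.

\begin{definition}\label{def:stable}
Throughout, $Z$ is an $\alpha$-stable vector in $\re^d$, with $0<\alpha\le2$, that is not
supported on a hyperplane. It has a bounded continuous density $g$, and $\wh g=e^{-\psi}$
satisfies $|\wh g(\xi)|\le e^{-c|\xi|^\alpha}$ for some $c>0$. If $\alpha<2$, its L\'evy
measure $\nu$ is the image of $s^{-1-\alpha}ds\,\sigma(d\theta)$ under
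$(s,\theta)\mapsto s\theta$, for a finite measure $\sigma$ on the unit sphere (see
\cite{sato}). We call $Z$ \emph{extremal} if $\alpha<2$ and $\sigma$ is carried by a closed
hemisphere, that is, if some one-dimensional projection of $Z$ is totally skewed.

For $0\le r\le1$, let $N_r$ have characteristic function $\wh g(\xi)/\wh g(r\xi)$. By
stability, $N_r$ has the law of a translate of $(1-r^\alpha)^{1/\alpha}Z$. Taking $N_r$
independent of $X$, we put
\[
X^{(r)}=rX+N_r .
\]
Thus $X^{(1)}=X$ and $X^{(0)}\sim Z$. In the setting of \cite{johnson}, $X^{(r)}$ is $X_t$
with $t=1-r^\alpha$.
\end{definition}

\begin{example}\label{ex:laws}
Every symmetric $Z$ is non-extremal. We refer to $\psi(\xi)=|\xi|^\alpha$ as the isotropic
law, and to $\psi(\xi)=\sum_k|\xi_k|^\alpha$ as the product law.
\end{example}

\section{Score function definition and properties}\label{sec:score}

\begin{definition}\label{def:score}
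Put $\Theta_X(\xi)=\ep e^{i\xi\cdot X}/\wh g(\xi)$. A function $v:\re^d\to\re^d$ with
$\ep|v(X)|<\infty$ is the (standardized MMSE) \emph{score} of $X$ if $\Theta_X$ is
continuously differentiable and
\begin{equation}\label{eq:score}
\wh g(\xi)\,\nabla\Theta_X(\xi)=i\,\ep\left[v(X)e^{i\xi\cdot X}\right]
\quad\mbox{for all }\xi .
\end{equation}
This determines $v(X)$ almost surely. We set $J(X)=\ep|v(X)|^2$, and $J(X)=\infty$ if there
is no score.
\end{definition}

We write $\K$ for the Fourier multiplier $i\nabla\psi$.

\begin{example}\label{ex:basic}
The score of $Z$ is $0$, and adding a constant $a$ to $X$ adds $a$ to $v(X)$. In particular,
$J(Z+a)=|a|^2$.

If $\alpha>1$, and $X$ has a finite mean and a density $f$ with integrable gradient, then
(\ref{eq:score}) reads $vf=xf-\K f$. For the standard Gaussian $\K=-\nabla$, so $J$ is the
quantity in Theorem \ref{thm:gauss}. For strictly stable $Z$ with $1<\alpha<2$, the operator
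$-\K/\alpha$ is the fractional gradient of \cite{tos1,ccwx}, and $J/\alpha^2$ is the
fractional relative Fisher information of \cite[(2.17)]{ccwx}.
\end{example}

The next family will show that some of our bounds are sharp.

\begin{example}\label{ex:bump}
Let $d=1$ and $\psi=|\xi|^\alpha$ with $\alpha<2$, so that $g(x)\ge c(1+|x|)^{-1-\alpha}$. Fix
a real $\varphi\ne0$ with $\wh\varphi\in C_c^\infty(\re\setminus\{0\})$. Both $\varphi$ and
$\K\varphi$ are Schwartz functions. For $\delta>0$ and small $\epsilon$, let $X$ have density
$f(x)=g(x)+\epsilon\varphi(x/\delta)$. By (\ref{eq:score}),
\[
v(x)f(x)=\epsilon\left(x\varphi(x/\delta)-\delta^{1-\alpha}(\K\varphi)(x/\delta)\right),
\]
and $\ep v(X)=0$ because $\Theta_X=1$ near $0$. As $\epsilon\to0$ with $\delta$ fixed,
$f/g\to1$ uniformly, so
\begin{equation}\label{eq:bump}
\frac{D(X\|Z)}{\epsilon^2}\to\frac\delta2\int\frac{\varphi(x)^2}{g(\delta x)}dx,\qquad
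\frac{J(X)}{\epsilon^2}\to\delta\int
\frac{\left(\delta x\varphi(x)-\delta^{1-\alpha}\K\varphi(x)\right)^2}{g(\delta x)}dx .
\end{equation}
\end{example}

The following projection identities are due to \cite{tos1,ccwx} when $\alpha>1$.

\begin{lemma}\label{lem:proj}
\begin{enumerate}
\item If $X$ has score $v$, then $X^{(r)}$ has score $v_r(x)=r\,\ep[v(X)\mid X^{(r)}=x]$. In
particular $J(X^{(r)})\le r^2J(X)$.
\item Let $Z$ be strictly stable, let $X_1,\dots,X_n$ be independent with scores
$v_1,\dots,v_n$, and let $c_j>0$ with $\sum c_j^\alpha=1$. Then $S=\sum c_jX_j$ has score
$\ep[\sum c_jv_j(X_j)\mid S=x]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Theta_{X^{(r)}}(\xi)=\Theta_X(r\xi)$, and by (\ref{eq:score}),
\begin{equation}\label{eq:flow}
\wh g(\xi)\,(\nabla\Theta_X)(r\xi)
=i\,\frac{\wh g(\xi)}{\wh g(r\xi)}\,\ep\left[v(X)e^{ir\xi\cdot X}\right]
=i\,\ep\left[v(X)e^{i\xi\cdot X^{(r)}}\right].
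\end{equation}
This proves the first part. Strict stability gives $\wh g(\xi)=\prod\wh g(c_j\xi)$, so
$\Theta_S(\xi)=\prod\Theta_{X_j}(c_j\xi)$. The product rule then gives
$\wh g\,\nabla\Theta_S=i\sum c_j\ep[v_j(X_j)e^{i\xi\cdot S}]$.
\end{proof}

We next check that Definition \ref{def:score} agrees with (\ref{eq:mmse}).

\begin{lemma}\label{lem:agree}
Let $d=1$, $\psi=|\xi|^\alpha$, $0<r<1$ and $t=1-r^\alpha$. If $X$ has a score, then
$v_r(x)=\roo(x)+x$ almost everywhere.
\end{lemma}
\begin{proof}
The function $\wh h_t=e^{-\psi}\Theta_{X^{(r)}}$ is locally absolutely continuous, and
$\wh{v_rh_t}=-i\wh h_t'-i\psi'\wh h_t$ for $\xi\ne0$. Both $\wh h_t$ and $\wh{v_rh_t}$ are
$O(e^{-t\psi})$, by (\ref{eq:flow}), so all three terms are integrable. The inverse transform
of $-i\wh h_t'$ is $xh_t(x)$. That of $-i\psi'e^{-t\psi}$ is $-xg_t(x)/t$, so that of
$-i\psi'\wh h_t$ is $h_t\roo$.
\end{proof}

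The proof of Theorem \ref{thm:hwi} uses the score only through the next lemma, which is a
metric form of Johnson's stable heat equation \cite[Theorem 4.1]{johnson}.

\begin{lemma}\label{lem:speed}
If $J(X)<\infty$, then $W_2(X,X^{(r)})\le(1-r)\sqrt{J(X)}$ for $0\le r\le1$. In particular,
$W_2(X,Z)^2\le J(X)$.
\end{lemma}
\begin{proof}
Let $\mu_r$ be the law of $X^{(r)}$, and let $w_r(x)$ be a jointly measurable version of
$\ep[v(X)\mid X^{(r)}=x]$. Then $\int|w_r|^2d\mu_r\le J(X)$. Since
$\wh\mu_r(\xi)=\wh g(\xi)\Theta_X(r\xi)$, the curve $\mu_r$ is weakly continuous, and
(\ref{eq:flow}) gives $\partial_r\wh\mu_r(\xi)=i\xi\cdot\wh{w_r\mu_r}(\xi)$. By Fourier
inversion,
\[
\frac{d}{dr}\int\phi\,d\mu_r=\int\nabla\phi\cdot w_r\,d\mu_r
\quad\mbox{for }\phi\in C_c^\infty(\re^d).
\]
The superposition principle \cite[Theorem 8.2.1]{ags} applies to any weakly continuous curve
of probability measures solving this equation with $\int_0^1\int|w_r|^2d\mu_r\,dr<\infty$. It
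provides a random absolutely continuous path $\gamma$ with $\gamma_r\sim\mu_r$ for all $r$ and
$\dot\gamma_r=w_r(\gamma_r)$ for almost all $r$. Hence
$\|\gamma_1-\gamma_r\|\le\int_r^1\|w_s(\gamma_s)\|\,ds\le(1-r)\sqrt{J(X)}$.
\end{proof}

\section{The cost of a translation}\label{sec:kappa}

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item For the isotropic and product laws, $\kappa\le\frac12\Gamma(1+2/\alpha)$ in every
dimension. This is at most $1$ if $\alpha\ge1$.
\item In general, $\kappa<\infty$ if and only if $Z$ is non-extremal.
\end{enumerate}
\end{lemma}
\begin{proof}
The isotropic $Z$ is $\sqrt S$ times an independent standard Gaussian vector, where
$\ep e^{-\lambda S}=\exp(-(2\lambda)^{\alpha/2})$. Conditioning on $S$ and using the joint
convexity of $D$,
\[
\kappa\le\ep S^{-1}=\int_0^\infty e^{-(2\lambda)^{\alpha/2}}d\lambda
=\tfrac12\Gamma(1+2/\alpha).
\]
The product case follows from the case $d=1$, since $D$ adds over coordinates.

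The second part is clear for $\alpha=2$, so let $\alpha<2$. Suppose that $Z$ is non-extremal.
Then $0$ is interior to the convex hull of finitely many points of the support of $\sigma$.
Small neighbourhoods of these points give disjoint sets $A_1,\dots,A_N$ of positive
$\sigma$-measure, and a constant $C$, with the following property. For any $\theta_j\in A_j$,
each $a\in\re^d$ can be written as
\begin{equation}\label{eq:span}
a=\sum_j\lambda_j\theta_j,\qquad0\le\lambda_j\le C|a|,
\end{equation}
with coefficients measurable in $(\theta_j)$.

Let $V$ have density $x^2e^{-x}/2$ on $(0,\infty)$. Since $\ep V^{-1}=\ep V^{-2}=\frac12$ and
$\log(1+x)\ge x-x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:gamma}
D(V+b\|V)=b-2\,\ep\log(1+b/V)\le b^2/2\quad\mbox{for }b\ge0 .
\end{equation}
Take a Poisson process of points $(T,\theta)$, with $T>0$, of intensity
$(\alpha\ep V^\alpha)^{-1}dT\,\sigma(d\theta)$, and mark each point with an independent copy
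of $V$. The vectors $T^{-1/\alpha}V\theta$ form a Poisson process of intensity $\nu$, so $Z$
can be realized as a constant plus their compensated sum (a LePage series). Let
$(T_j,\theta_j,V_j)$ be the point with smallest $T$ among those with $\theta\in A_j$. Then
\[
Z=R+\sum_{j=1}^NT_j^{-1/\alpha}V_j\theta_j,
\]
where $V_1,\dots,V_N$ are independent copies of $V$, independent of $(R,(T_j,\theta_j)_j)$.
Adding $\lambda_jT_j^{1/\alpha}$ to each $V_j$ turns $Z$ into $Z+a$. By data processing,
(\ref{eq:span}) and (\ref{eq:gamma}), we get
$D(Z+a\|Z)\le\frac12C^2|a|^2\sum_j\ep T_j^{2/\alpha}$. Each $T_j$ is exponential, so
$\kappa<\infty$.

Now suppose that $Z$ is extremal, so that $e\cdot Z$ has no negative jumps for some unit
vector $e$. As there is no Gaussian part, the L\'evy--Khintchine formula gives
$\log\ep e^{-\lambda e\cdot Z}=o(\lambda^2)$ as $\lambda\to\infty$. Let $m$ be the median of
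$e\cdot Z$, and let $p_s=\pr(e\cdot Z\le m-s)$. Chernoff's bound with $\lambda=As$, for
arbitrarily large $A$, shows that $s^{-2}\log p_s\to-\infty$ as $s\to\infty$. The half-space
$\{x:e\cdot x\le m-s\}$ has probability $\frac12$ under $Z-se$, so
$D(Z-se\|Z)\ge\frac12\log(1/p_s)-\log2$. Hence $\kappa=\infty$.
\end{proof}

\section{HWI and logarithmic Sobolev inequalities}\label{sec:main}

\subsection{The inequalities for $\alpha\ge1$}

\begin{theorem}\label{thm:hwi}
Let $Z$ be non-extremal with $1\le\alpha\le2$, in any dimension. Every $X$ with $J(X)<\infty$
satisfies
\begin{equation}\label{eq:hwi}
D(X\|Z)\le64\,\kappa\,W_2(X,Z)^{2-2/\alpha}J(X)^{1/\alpha}\le64\,\kappa\,J(X).
\end{equation}
\end{theorem}

For $\alpha=2$ the middle term has the form $W_2\sqrt J$ of Theorem \ref{thm:gauss}. The
exponent of $W_2$ falls to zero at $\alpha=1$. By Lemmas \ref{lem:speed} and \ref{lem:kappa},
the theorem is the case $\omega=\sqrt{J(X)}$ of the following result.

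\begin{proposition}\label{prop:key}
Let $1\le\alpha\le2$ and $\kappa<\infty$. Suppose that, for some $\omega<\infty$,
\begin{equation}\label{eq:slow}
W_2(X,X^{(r)})\le(1-r)\,\omega\quad\mbox{for all }0\le r<1 .
\end{equation}
Then $W:=W_2(X,Z)\le\omega$, and $D(X\|Z)\le64\,\kappa\,W^{2-2/\alpha}\omega^{2/\alpha}$.
\end{proposition}

\begin{proof}
Taking $r=0$ gives $W\le\omega$, and we may assume that $W>0$. Fix $0<r<1$ and $n\ge1$.

\medskip\noindent\emph{Step 1: a stationary chain.}
Let $Q(y,\cdot)$ be the conditional law of $X$ given $X^{(r)}=y$ under an \emph{optimal}
coupling of their laws. Let $(X_0,Z_0)$ be an optimal coupling of $X$ and $Z$. For $j\ge1$,
draw $\eta_j\sim N_r$ independently of the past, and set
\[
Y_j=rX_{j-1}+\eta_j,\qquad X_j\sim Q(Y_j,\cdot),\qquad b_j=X_j-Y_j,
\]
where $X_j$ is drawn with fresh randomness. Let $\F_j$ be generated by
$X_0,Z_0,\eta_1,X_1,\dots,\eta_j,X_j$. By induction, each $X_j$ has the law of $X$ and each
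$Y_j$ has the law of $X^{(r)}$. By (\ref{eq:slow}), $\|b_j\|\le(1-r)\omega$.

For $0\le k<j$, the vector $\ep[b_j\mid\F_k]$ is a function of $X_k$, and this function
depends only on $j-k$. So there is a sequence $q_0\ge q_1\ge\cdots\ge0$ with
$\|\ep[b_j\mid\F_k]\|^2=q_{j-k}$ for all $j\ge1$ and $0\le k\le j$. Put
$s_m=(q_m-q_{m+1})^{1/2}$. By Pythagoras,
\begin{equation}\label{eq:innov}
\bigl\|\ep[b_j\mid\F_k]-\ep[b_j\mid\F_{k-1}]\bigr\|=s_{j-k}\quad(1\le k\le j),\qquad
\sum_{m\ge0}s_m^2\le(1-r)^2\omega^2 .
\end{equation}
The difference in (\ref{eq:innov}) is zero for $k>j$. Solving the recursion gives
\begin{equation}\label{eq:unroll}
Y_n=r^nZ_0+\sum_{l=0}^{n-1}r^l\eta_{n-l}+B,\qquad
B=r^n(X_0-Z_0)+\sum_{j=1}^{n-1}r^{n-j}b_j .
\end{equation}
Here $Y_n-B$ has the law of $Z$, and $B$ is $\F_{n-1}$-measurable and square integrable.

\medskip\noindent\emph{Step 2: martingale differences of $B$.}
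Put $M_l=\ep[B\mid\F_{n-l}]$ for $1\le l\le n$, put $M_{n+1}=0$, and let $d_l=M_l-M_{l+1}$.
The vectors $d_1,\dots,d_n$ are orthogonal in $L^2$ and sum to $B$, and $d_l$ is
$\F_{n-l}$-measurable. We claim that, with $\delta=1-r^n$,
\begin{equation}\label{eq:square}
\sum_{l=1}^n\frac{\|d_l\|^2}{(1-r^l)^2}\le4\omega^2+\left(\frac W\delta+\omega\right)^2 .
\end{equation}
The term $l=n$ is covered by $\|d_n\|\le\|B\|\le W+\delta\omega$. For $l<n$,
(\ref{eq:innov}) and the triangle inequality give
\[
\|d_l\|\le\sum_{m=0}^{l-1}r^{l-m}s_m\le\frac{1-r^l}{1-r}\,\bar s_{l-1},
\qquad\mbox{where }\;\bar s_k=\frac{\sum_{m\le k}r^{-m}s_m}{\sum_{m\le k}r^{-m}} .
\]
The weighted Hardy inequality \cite{copson} states that, for $\lambda_m>0$ and $a_m\ge0$,
\[
\sum_k\lambda_k\left(\frac{\sum_{m\le k}\lambda_ma_m}{\sum_{m\le k}\lambda_m}\right)^2
\le4\sum_m\lambda_ma_m^2 .
\]
Take $\lambda_m=r^{-m}$ and $a_m=r^{m/2}s_m$. Since $\lambda_k^{1/2}a_m\ge s_m$ for $m\le k$,
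we obtain $\sum_k\bar s_k^2\le4\sum_ms_m^2\le4(1-r)^2\omega^2$. This proves
(\ref{eq:square}).

\medskip\noindent\emph{Step 3: blocks of noise.}
Write $u_l=1-r^{\alpha l}$. Set $n_0=0$ and $n_1=1$, and for $k\ge1$ let $n_{k+1}$ be the
least $l\le n$ with $u_l>2u_{n_k}$. Stop at the index $K$ for which no such $l$ exists. For
$1\le k\le K$, put $\tau_k=u_{n_k}-u_{n_{k-1}}$, so that $\tau_k\ge u_{n_k}/2$. Let
$I_k=\{n_k,\dots,n_{k+1}-1\}$ for $k<K$, and $I_K=\{n_K,\dots,n\}$. These sets partition
$\{1,\dots,n\}$, and
\begin{equation}\label{eq:block}
u_l\le2u_{n_k}\le4\tau_k\quad\mbox{for }l\in I_k .
\end{equation}
For $1\le k\le K$, define
\[
\zeta_k=\sum_{l=n_{k-1}}^{n_k-1}r^l\eta_{n-l},\qquad
\Delta_k=\sum_{l\in I_k}d_l,\qquad U_k=\zeta_k+\Delta_k,
\]
and let $U_{K+1}=\zeta_{K+1}=r^nZ_0+\sum_{l=n_K}^{n-1}r^l\eta_{n-l}$. The vectors
$\zeta_1,\dots,\zeta_{K+1}$ are independent and their sum has the law of $Z$, while
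$\sum_kU_k=Y_n$ by (\ref{eq:unroll}).

For $k\le K$, the characteristic function of $\zeta_k$ is
$\wh g(r^{n_{k-1}}\xi)/\wh g(r^{n_k}\xi)$. Thus $\zeta_k$ has the law of a translate of
$\tau_k^{1/\alpha}Z$, and by (\ref{eq:kappa}),
\begin{equation}\label{eq:shift}
D(\zeta_k+a\|\zeta_k)\le\tfrac12\kappa\,\tau_k^{-2/\alpha}|a|^2
\quad\mbox{for }a\in\re^d .
\end{equation}

\medskip\noindent\emph{Step 4: the chain rule.}
The block $\zeta_k$ is independent of $\F_{n-n_k}$, whereas $\Delta_k$ and
$U_{k+1},\dots,U_{K+1}$ are all $\F_{n-n_k}$-measurable. So, given $U_{k+1},\dots,U_{K+1}$,
the law of $U_k$ is the mixture of the laws of $\zeta_k+a$, where $a$ follows the conditional
law of $\Delta_k$. We apply data processing, then the chain rule in the order
$K+1,K,\dots,1$, and then convexity and (\ref{eq:shift}):
\[
D(X^{(r)}\|Z)\le D\bigl((U_k)_k\,\big\|\,(\zeta_k)_k\bigr)
\le\frac\kappa2\sum_{k=1}^K\tau_k^{-2/\alpha}\|\Delta_k\|^2
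\le\frac\kappa2\,4^{2/\alpha}\sum_{l=1}^nu_l^{-2/\alpha}\|d_l\|^2 .
\]
The last step uses orthogonality and (\ref{eq:block}).

Only now do we need $\alpha\ge1$. It gives $4^{2/\alpha}\le16$ and
\[
u_l^{-2/\alpha}\le(1-r^l)^{-2/\alpha}\le\delta^{2-2/\alpha}(1-r^l)^{-2}
\quad\mbox{for }l\le n .
\]
By (\ref{eq:square}),
\[
D(X^{(r)}\|Z)\le8\kappa\,\delta^{2-2/\alpha}
\left(4\omega^2+\left(\frac W\delta+\omega\right)^2\right).
\]
Let $r\uparrow1$, choosing $n=n(r)$ so that $\delta\to W/\omega\in(0,1]$. The right side
tends to $64\kappa W^{2-2/\alpha}\omega^{2/\alpha}$. Since $X^{(r)}\to X$ weakly and relative
entropy is lower semicontinuous, the result follows.
\end{proof}

\subsection{Classification of stable laws}
Let $C(Z)\in[0,\infty]$ be the least $C$ such that $D(X\|Z)\le CJ(X)$ for all $X$ with
$J(X)<\infty$.

\begin{theorem}\label{thm:iff}
For a non-degenerate stable vector $Z$, the constant $C(Z)$ is finite if and only if
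$\alpha\ge1$ and $Z$ is non-extremal. In that case $\kappa/2\le C(Z)\le64\kappa$.
\end{theorem}
\begin{proof}
Since $J(Z+a)=|a|^2$, we always have $C(Z)\ge\kappa/2$. By Lemma \ref{lem:kappa} and Theorem
\ref{thm:hwi}, it remains to show that $C(Z)=\infty$ when $\alpha<1$ and $Z$ is non-extremal.

Translating $X$ and $Z$ together changes neither $D$ nor $J$, so we may take $Z$ to be the sum
of its jumps. Write $g=p\star q$, where $q$ is the compound Poisson law of the sum of the
jumps longer than $1$, and
\[
\log\wh p(\xi)=\int_{|y|\le1}(e^{i\xi\cdot y}-1)\,\nu(dy).
\]
Since $|\wh q|$ is bounded below, $p$ and its convolution square root $p_{1/2}$ have
integrable transforms, so they are bounded continuous densities.

We claim that $p>0$ everywhere. As $Z$ is non-extremal, each $x$ is a finite sum of non-zero
points of the support of $\nu$ of length less than $1$. For small $\epsilon$, there is positive
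probability that the jumps longer than $\epsilon$ consist of one jump near each of these
points, and that the remaining jumps have a small sum. Hence $\{p_{1/2}>0\}$ is open and
dense, and $p=p_{1/2}\star p_{1/2}>0$.

Choose a smooth $\varphi\ne0$, supported in the unit ball, with $\int\varphi=0$ and
$|\varphi|\le\frac12\min_{|x|\le2}p(x)$. For $0<\delta\le1$ put $u(x)=\varphi(x/\delta)$, and
let $X$ have density $f=(p+u)\star q$. Below, constants do not depend on $\delta$. We have
$g/2\le f\le3g/2$, so by Taylor's formula and Plancherel's theorem,
\begin{equation}\label{eq:lower}
D(X\|Z)\ge\frac13\int\frac{(f-g)^2}{g}\ge c\int(u\star q)^2\ge c'\int u^2 .
\end{equation}
Because $\alpha<1$, the vector measure $\chi(dy)=y1_{\{|y|\le1\}}\nu(dy)$ is finite, and
$\nabla\wh p=i\wh\chi\,\wh p$. From $\Theta_X=1+\wh u/\wh p$ we find that $X$ has a score,
given by
\[
vf=w\star q,\qquad w=xu-\chi\star u .
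\]
The function $w$ vanishes for $|x|>2$. By Cauchy--Schwarz,
$|w\star q|^2\le f\cdot\bigl(\frac{|w|^2}{p+u}\star q\bigr)$. Integrating, and using
Plancherel's theorem again,
\begin{equation}\label{eq:upper}
J(X)\le C\int|w|^2\le2C\left(\delta^2+
\frac{\int|\wh\chi(\xi/\delta)|^2|\wh\varphi(\xi)|^2d\xi}{\int|\wh\varphi(\xi)|^2d\xi}\right)
\int u^2 .
\end{equation}
Here
$\wh\chi(\xi)=\int\theta\int_0^1s^{-\alpha}e^{is\xi\cdot\theta}ds\,\sigma(d\theta)$ is
bounded. By Fubini's theorem, $\sigma\{\theta:\xi\cdot\theta=0\}=0$ for almost every $\xi$.
For such $\xi$, the Riemann--Lebesgue lemma gives $\wh\chi(\xi/\delta)\to0$ as $\delta\to0$.
So the bracket in (\ref{eq:upper}) tends to $0$, and (\ref{eq:lower}) shows that
$D(X\|Z)/J(X)\to\infty$.
\end{proof}

\section{An exact identity for the Cauchy law}\label{sec:cauchy}
In this section $d=1$ and $g(x)=1/(\pi(1+x^2))$, so that $X_t=(1-t)X+tZ$. Johnson
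\cite[Section 7]{johnson} asked for a representation of relative entropy as an integral over
$t$. For the Cauchy law, the score at time $t$ already gives $D(X_t\|Z)$. Define
\[
\beta(x,y)=\int_x^y\frac{y-s}{1+s^2}\,ds
=y(\arctan y-\arctan x)-\frac12\log\frac{1+y^2}{1+x^2},
\]
and note that $0\le\beta(x,y)\le\frac12(y-x)^2$.

\begin{theorem}\label{thm:cauchy}
Let $Z$ be standard Cauchy on $\re$. For every real random variable $X$ and $0<t<1$,
\begin{equation}\label{eq:exact}
D(X_t\|Z)=\ep\,\beta\left(X_t,-\roo(X_t)\right),
\end{equation}
where both sides may be infinite. Moreover $D(X\|Z)\le\frac12J(X)$ for every $X$, and
$C(Z)=\frac12$.
\end{theorem}

The proof adapts the classical use of $F\log F$, for analytic $F$, in the $L\log L$ theory of
conjugate functions \cite[Chapter VII]{zygmund}.

\begin{proof}
Write $h=h_t$ and $y(x)=-\roo(x)$, and let $G(z)=\ep\,(z+it-(1-t)X)^{-1}$. This function is
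analytic for $\im z>-t$, and on the closed upper half-plane it satisfies $|G|\le1/t$ and
$\im G<0$. Since $(s+it)^{-1}=\pi g_t(s)(s/t-i)$ for real $s$, (\ref{eq:mmse}) gives
\[
G(x)=\pi h(x)\,(y(x)-i)\quad\mbox{for }x\in\re .
\]
Using principal branches, put
\[
L(z)=\log G(z)+\log(z+i),\qquad H(z)=\pi^{-1}\im\bigl(G(z)L(z)\bigr).
\]
On the real line,
\[
L=\log\frac hg+\frac12\log\frac{1+y^2}{1+x^2}+i(\arctan y-\arctan x),
\]
and therefore
\begin{equation}\label{eq:boundary}
H=h\,\beta(x,y)-\left(h\log\frac hg-h+g\right)-(h-g).
\end{equation}

The function $H$ is harmonic in the upper half-plane, continuous up to the boundary, and
$O(\log(2+|z|))$. It is thus the Poisson integral of its boundary values: the difference
vanishes on $\re$ and is $o(|z|)$, so it is zero by reflection and Liouville's theorem. In
particular,
\[
\int\frac{R^2}{R^2+x^2}H(x)\,dx=\pi R\,H(iR).
\]
As $R\to\infty$, dominated convergence gives $iR\,G(iR)\to1$. Hence $L(iR)\to0$ and
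$RH(iR)\to0$. The first two terms of (\ref{eq:boundary}) are non-negative and
$O(\log(2+|x|))$, while the third is integrable with integral zero. By monotone convergence,
the first two terms have the same integral in $[0,\infty]$. This is (\ref{eq:exact}).

If $J(X)<\infty$, then (\ref{eq:exact}) and Lemmas \ref{lem:agree} and \ref{lem:proj} give
\[
D(X_t\|Z)\le\tfrac12\ep\left(X_t+\roo(X_t)\right)^2=\tfrac12J(X_t)\le\tfrac12J(X).
\]
Letting $t\to0$, lower semicontinuity gives $D(X\|Z)\le\frac12J(X)$. For sharpness, take
$\alpha=1$ in (\ref{eq:bump}) and let $\delta\to0$. The ratio of the two limits there tends to
$\frac12\int\varphi^2/\int(\K\varphi)^2$, which equals $\frac12$ because $|\psi'|=1$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Convergence to stable laws}
We can now prove entropic convergence from subadditivity of the score alone, as proposed in
\cite{johnson}, whenever $\alpha\ge1$ and the summands have finite $J$. Call $X$
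\emph{centred} if $\ep v(X)=0$. By Example \ref{ex:basic}, subtracting $\ep v(X)$ from $X$
achieves this without increasing $J$. If $\alpha>1$ and $J(X)<\infty$, taking $\xi=0$ in
(\ref{eq:score}) shows that it means $\ep X=\ep Z$.

\begin{corollary}\label{cor:clt}
Let $Z$ be strictly stable and non-extremal, with $1\le\alpha<2$. Let $X_1,\dots,X_n$ be
independent and centred with $J(X_j)<\infty$, and let $c_j>0$ with $\sum c_j^\alpha=1$. Then
\[
D\Bigl(\sum_jc_jX_j\,\Big\|\,Z\Bigr)\le64\,\kappa\sum_jc_j^2J(X_j).
\]
In particular, if the $X_j$ are copies of $X$ and $S_n=n^{-1/\alpha}\sum_jX_j$, then
\begin{equation}\label{eq:rate}
D(S_n\|Z)\le64\,\kappa\,n^{-(2-\alpha)/\alpha}J(X).
\end{equation}
\end{corollary}
\begin{proof}
By Lemma \ref{lem:proj} and independence,
$J(\sum c_jX_j)\le\|\sum c_jv_j(X_j)\|^2=\sum c_j^2J(X_j)$. Now apply Theorem \ref{thm:hwi}.
\end{proof}

This improves the exponent in \cite[Theorem 2.2]{ccwx}, and removes its separate assumptions
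on the tails, on the smoothness of $X$, on $W_2$ and on the spectral density. For the isotropic
and product laws, the constant does not depend on $d$.

\begin{remark}
A fixed $X$ may converge faster, but as a bound valid for all $X$ the power of $n$ in
(\ref{eq:rate}) is optimal. In Example \ref{ex:bump}, take $1\le\alpha<2$ and
$\delta=n^{1/\alpha}$. For small $\epsilon$, (\ref{eq:bump}) gives
$J(X)\le C\epsilon^2\delta^{4+\alpha}$. Also
$\Theta_{S_n}(\xi)=(1+\epsilon\delta e^{\psi(\xi)/n}\wh\varphi(\xi))^n$. So at a fixed $\xi$
with $\wh\varphi(\xi)\ne0$, the characteristic functions of $S_n$ and $Z$ differ by at least
$cn\epsilon\delta$ when $\epsilon$ is small. Pinsker's inequality gives
$D(S_n\|Z)\ge c'n^2\epsilon^2\delta^2\ge c''n^{-(2-\alpha)/\alpha}J(X)$, with $c''>0$
independent of $n$.
\end{remark}

\subsection{Stationary laws in infinite dimensions}
Shigekawa \cite{shigekawa} and Bogachev and R\"ockner \cite{br} studied the absolute continuity
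of invariant laws for Gaussian Ornstein--Uhlenbeck processes perturbed by a drift in the
Cameron--Martin space. As our constant is free of the dimension, we obtain a counterpart for
stable noise. It includes the Cauchy case and needs no regularity of the drift.

\begin{corollary}
Let $1\le\alpha\le2$, and let $g$ be the density on $\re$ with
$\wh g(\xi)=e^{-|\xi|^\alpha}$. Let $L^1,L^2,\dots$ be independent L\'evy processes with
$\ep e^{i\xi L^k_s}=e^{-\alpha s|\xi|^\alpha}$. Suppose that
\[
dX^k_s=(b^k_s-X^k_s)\,ds+dL^k_s,\qquad k\ge1,
\]
where $X_0$ is independent of $(L^k)$, and $b$ is a measurable process with
$\ep\sum_k(b^k_s)^2\le\omega^2<\infty$ for all $s$. If $X_s$ has the same law $\mu$ on
$\re^{\mathbb N}$ for all $s$, then $D(\mu\|g^{\otimes\mathbb N})\le64\,\omega^2$. In
particular, $\mu$ is absolutely continuous with respect to $g^{\otimes\mathbb N}$.
\end{corollary}
\begin{proof}
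Restrict to the first $d$ coordinates, and put $r=e^{-s}$. Then
\[
X_s=rX_0+\int_0^se^{u-s}dL_u+\int_0^se^{u-s}b_u\,du .
\]
The first integral is independent of $X_0$, and has the law of $N_r$ for the product law. The
second has norm at most $(1-r)\omega$. This proves (\ref{eq:slow}) for $r>0$, and the case
$r=0$ follows by lower semicontinuity of $W_2$. By Proposition \ref{prop:key} and Lemma
\ref{lem:kappa}, the first $d$ coordinates have relative entropy at most $64\omega^2$. The
supremum of these relative entropies over $d$ is $D(\mu\|g^{\otimes\mathbb N})$.
\end{proof}

\section{Open problems}
\begin{enumerate}
\item For Gaussian laws $C(Z)=\kappa/2$. For the Cauchy law on the line,
$D(Z+a\|Z)=\log(1+a^2/4)$ by \cite{cn}, so $\kappa=\frac12$ and $C(Z)=\kappa$. We do not know
the exact value of $C(Z)$ for $1<\alpha<2$, or for the isotropic Cauchy law with $d\ge2$.
\item Theorem \ref{thm:iff} excludes a bound by a multiple of $\ep|v(X)|^2$ when $\alpha<1$ or
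$Z$ is extremal. Does a weighted or non-quadratic functional of the score control $D$ in those
cases?
\item Corollary \ref{cor:clt} requires $J(X)<\infty$, which is stronger than membership of the
domain of normal attraction. A counterpart of (\ref{eq:exact}) for other values of $\alpha$
might allow the score to treat every $X$ of finite entropy in that domain.
\end{enumerate}

\end{document}
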